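# Principally Stratified Treatment Effects in Crossover Studies with an Absorbent Endpoint and a Drifting Biomarker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a trial is run to learn how a treatment effect varies with the biomarker value that each subject would have under treatment. Luedtke and Wu (2017) identify this effect by treating event-free control subjects at the end of the study and assuming that their late response is distributed like the response they would have had at enrollment. We ask what the design still reveals if the response drifts in the meantime by an unknown monotone transformation. For arbitrary baseline covariates, we give sharp bounds on the effect and all testable implications of the model. Both are described by finite chains of quantile comparisons that pass from one covariate stratum to another. For discrete covariates, the bounds are given by the extremal solutions of an ordinary differential equation. Over a class of densities with a given modulus of continuity, they can be estimated uniformly consistently if and only if the modulus satisfies Osgood's condition. On Hölder classes of order $\beta$, the minimax risk is bounded away from zero for every $\beta<1$, and is $n^{-\beta/(2\beta+1)}$ up to logarithmic factors for every $\beta\ge1$. We also give finite-sample confidence bands that need no smoothness, and an efficient root-$n$ estimator for the case where the binding stratum changes finitely often.

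## 1 Introduction

Suppose that a vaccine trial aims to compare efficacy between strong and weak immune responders. The response that a subject would have to vaccination defines a principal stratum (Frangakis and Rubin, 2002), and it is not observed in the placebo arm. Follmann (2006) proposed vaccinating placebo recipients when the trial closes and measuring their responses then. If the endpoint is absorbent, as infection and death are, this can be done only for those who remain event-free. The biomarker distribution among placebo cases is then recovered by subtracting the contribution of these survivors from the distribution seen in the vaccine arm. Luedtke and Wu (2017) studied the falsifiability of this argument and developed efficient nonparametric estimators based on it.

The subtraction requires responses measured years apart to be on the same scale. In the interval, subjects age, and the vaccine lot, the reagents or the laboratory may change. When the endpoint is rare, the two distributions being subtracted nearly cancel, so a small change of scale can produce a large relative error. Qin et al. (2008) remark that the closeout design is in doubt if the response is not constant over time.

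We study the design when only the ordering of the biomarker is stable. The difficulty is that drift and selection imitate each other. Survivors may have high closeout values because the assay now reads high, or because weak responders were infected. Baseline covariates help to separate these explanations, since a single transformation must leave a nonnegative number of cases in every covariate stratum and at every biomarker level. We determine exactly how much this constraint identifies and how well the answer can be estimated. To our knowledge, neither question has been considered before.

The closest identification results are in econometrics. An unknown monotone change over time is the basis of the changes-in-changes model of Athey and Imbens (2006), where one quantile-quantile map identifies the change. Ghanem et al. (2024) use that model to correct for attrition, and Viviens (2025) combines it with the trimming bounds of Horowitz and Manski (1995) and Lee (2009). In our problem, trimming within one stratum corresponds to a chain with one link. We show that no fixed number of links gives the sharp bounds, even for a binary covariate. Compositions of quantile-quantile maps also appear in Torgovitsky (2015) and D'Haultfœuille and Février (2015), where they propagate equalities in instrumental variable models. Here they propagate inequalities, and the composition must be optimized. The unbounded length of the chains is what makes the estimation problem unusual.

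**Organization of Manuscript.** Section 2 gives the model, its testable implications and the sharp bounds. Section 3 gives confidence bands for arbitrary covariates. Section 4 treats discrete covariates, giving first the minimax risk and then an efficient estimator. Section 5 is a discussion. All proofs are in the Appendix.

## 2 Notation and Identifiability

Let $(W,A,S_1,Y_0,Y_1,S_0^c)$ have counterfactual distribution $\mathbb P$. Here $W\in\mathcal W$ is a baseline covariate, $A$ is a binary treatment, $S_1$ is the biomarker under treatment, and $Y_a$ is the binary endpoint under treatment $a$. The variable $S_0^c$ is the biomarker after crossover, and is set to zero if $Y_0=1$. We observe $n$ independent copies of $O=(W,A,S,Y,S^c)\sim P$, and make three assumptions.

- **(A1)** $O$ is distributed as $(W,A,AS_1,Y_A,(1-A)S_0^c)$.
- **(A2)** $A$ is independent of $(S_1,Y_0,Y_1,S_0^c)$ given $W$.
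- **(A3)** For some nondecreasing function $g$, the pairs $(S_0^c,W)$ and $(g(S_1),W)$ have the same distribution given $Y_0=0$.

We call $g$ the *drift*. The crossover assumption of Luedtke and Wu is (A3) with $g$ the identity. Like theirs, (A3) concerns distributions, so individual subjects need not keep their ranks. The dependence of $Y_0$ on $(S_1,W)$ is unrestricted. We call $P$ *compatible* if some $\mathbb P$ satisfies (A1)–(A3).

Throughout, $\delta\le P(A=1\mid W)\le1-\delta$ for some $\delta>0$. For measurable $B\subseteq\mathcal W$, define
$$
F_B(s)=E[1_B(W)\,P(S\le s\mid A=1,W)],\qquad Q_B(t)=E[1_B(W)\,P(Y=0,S^c\le t\mid A=0,W)].
$$
We omit the subscript when $B=\mathcal W$. We take the biomarkers and the drift to have values in $[0,1]$, with $F$ and $Q$ continuous, $F(0)=Q(0)=0$, and $Q$ strictly increasing. For atomless biomarkers, this can be arranged by monotone changes of the two scales.

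The relative risk in the principal stratum $a<S_1\le b$ is
$$
\frac{\mathbb P(Y_1=1,\ a<S_1\le b)}{F(b)-F(a)-\mathbb P(Y_0=0,\ a<S_1\le b)}. \tag{1}
$$
This is the smoothed relative risk of Luedtke and Wu with a uniform kernel. The treated arm identifies the numerator, so it remains to find the range of $\mathbb P(Y_0=0,\ a<S_1\le b)$.

### 2.1 Arbitrary covariates

A function $g$ from a subinterval of $[0,1]$ into $[0,1]$ is *admissible* if it is nondecreasing and $F_B-Q_B\circ g$ is nondecreasing for every $B$. Let $\mathcal G$ be the set of admissible functions on $[0,1]$ with $g(0)=0$ and $g(1)=1$.

There is a *link* from $(s,t)$ to $(s',t')$ if $s\le s'$ and, for some $B$,
$$
Q_B(t')-Q_B(t)>F_B(s')-F_B(s). \tag{2}
$$
In words, stratum $B$ has more survivors with closeout values in $(t,t']$ than it has subjects with $S_1$ in $(s,s']$. Thus $g(s)\le t$ forces $g(s')<t'$. A *chain* is a finite, nonempty succession of links, each with its own set $B$. We write $(s,t)\rightsquigarrow(s',t')$ if a chain leads from the first point to the second.

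**Theorem 1 (Falsifiability).** *$P$ is compatible if and only if there is no chain from $(0,0)$ to $(1,1)$.*

The model is therefore refuted exactly when the two biomarker axes can be cut into the same number of consecutive intervals so that, for every $j$, the $j$th closeout interval outweighs the $j$th treated interval in some stratum.

With the conventions $\inf\emptyset=1$ and $\sup\emptyset=0$, define
$$
\Phi_{a,t}(s)=\inf\{t':(a,t)\rightsquigarrow(s,t')\}\quad(s\ge a),\qquad \overline g=\Phi_{0,0},\qquad \underline g(s)=\sup\{t:(s,t)\rightsquigarrow(1,1)\}.
$$

**Theorem 2 (Sharp bounds).** *Let $P$ be compatible. The possible drifts are exactly the elements of $\mathcal G$, and under drift $g$,*
$$
\mathbb P(Y_0=0,\ S_1\le s,\ W\in B)=Q_B(g(s)). \tag{3}
$$
*The least and greatest elements of $\mathcal G$ are $\underline g$ and $\overline g$. For $a<b$, the set of possible values of $\mathbb P(Y_0=0,\ a<S_1\le b)$ is*
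$$
\Big[\ \{Q(\underline g(b))-Q(\overline g(a))\}^+,\ \ \max_{\underline g(a)\le t\le\overline g(a)}\{Q(\Phi_{a,t}(b))-Q(t)\}\ \Big].
$$

Substitution in (1) gives sharp bounds on the relative risk. In particular, $\mathbb P(Y_0=0,S_1\le s)$ ranges over $[Q(\underline g(s)),Q(\overline g(s))]$, and each of these two curves is attained at all $s$ by one counterfactual distribution. The proof is a continuous analogue of bound propagation for monotone inequalities in two variables (see Hochbaum and Naor, 1994).

### 2.2 Discrete covariates

The bounds become explicit under the following condition.

- **(A4)** $\mathcal W=\{1,\dots,k\}$, and the functions $F_w=F_{\{w\}}$ and $Q_w=Q_{\{w\}}$ have continuous, positive derivatives $f_w$ and $q_w$ on $[0,1]$.

Consider the differential equation
$$
g'(s)=\Lambda(s,g(s)),\qquad \Lambda(s,t)=\min_w\frac{f_w(s)}{q_w(t)}. \tag{4}
$$
A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. A function $v$ has modulus $\omega$ if $|v(s)-v(s')|\le\omega(|s-s'|)$ for all $s,s'$. The modulus is *Osgood* if
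$$
\int_0^1\frac{du}{\omega(u)}=\infty .
$$
Thus $Lu$ is Osgood, and $Lu^\beta$ is not when $\beta<1$.

**Theorem 3 (Point identification).** *Suppose that (A4) holds.*

*(a) The function $\overline g$ is the largest solution of (4) with $g(0)=0$, held constant once it reaches 1. The function $\underline g$ is the smallest solution with $g(1)=1$, run backward and held constant once it reaches 0.*

*(b) Suppose also that (A1)–(A3) hold and that the functions $\log q_w$ have a common Osgood modulus. The following are equivalent:*

1. *$\mathcal G$ has exactly one element;*
2. *$\underline g(s)=\overline g(s)$ for some $s\in(0,1)$;*
3. *$\min_w\mathbb P(Y_0=1\mid S_1=s,W=w)=0$ for almost every $s$.*

The risk-free stratum in the third condition may change with $s$, and need not be known to the analyst. The condition resembles the irreducibility assumption used to identify mixture proportions (Blanchard et al., 2010). Here, by the equivalence, the observed distribution determines whether it holds.

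Two examples show how covariates help short of point identification. In both, the true drift is the identity, but the analyst does not know this.

*A prognostic covariate.* Let $S_1$ be uniform and independent of $W$, and let the untreated risk in stratum $w$ be a constant $\rho_w<1/2$. Write $\rho$ for the overall risk and $\rho_*=\min_w\rho_w$. Then $\Lambda=1/(1-\rho_*)$, and the sharp bounds on $\mathbb P(Y_0=1\mid S_1\le1/2)$ are
$$
\rho\pm\rho_*\,\frac{1-\rho}{1-\rho_*}.
$$
For $\rho=0.10$ and $\rho_*=0.01$, the interval is $[0.091,0.109]$. Ignoring $W$ gives $[0,0.20]$. A covariate unrelated to the biomarker has removed about nine tenths of the ambiguity.

*A predictive covariate.* Let $k=2$, let $f_1$ and $f_2$ be proportional to $e^{\kappa s}$ and $e^{-\kappa s}$ with $\kappa>0$, and let the untreated risk be a constant $\rho$. Then $\Lambda(s,t)=e^{-\kappa|t-s|}/(1-\rho)$. By (4), both $\underline g$ and $\overline g$ stay within $\kappa^{-1}\log\{1/(1-\rho)\}\approx\rho/\kappa$ of the identity.

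## 3 Estimation for Arbitrary Covariates

From now on the treatment probabilities are known, as in a randomized trial. Let $\hat F_B(s)$ and $\hat Q_B(t)$ be the sample means of
$$
\frac{A\,1\{W\in B,\ S\le s\}}{P(A=1\mid W)}\qquad\text{and}\qquad\frac{(1-A)(1-Y)\,1\{W\in B,\ S^c\le t\}}{P(A=0\mid W)}.
$$
Fix a finite family $\mathcal B_n$ of covariate sets that includes $\mathcal W$, and a level $\alpha\in(0,1)$ that may depend on $n$. Put
$$
\epsilon_n=\frac{4+\{\tfrac12\log(2|\mathcal B_n|/\alpha)\}^{1/2}}{\delta\sqrt n}.
$$
An *empirical link* requires (2) to hold for $\hat F_B$ and $\hat Q_B$, for some $B\in\mathcal B_n$, with $4\epsilon_n$ added to the right-hand side. Define $\hat g^-$ and $\hat g^+$ in the same way as $\underline g$ and $\overline g$, using empirical links. Reject the model if an empirical chain leads from $(0,0)$ to $(1,1)$.

**Theorem 4 (Confidence bands).**

*(a) For every $n$ and $P$, with probability at least $1-\alpha$, we have $\hat g^-\le\underline g$, $\overline g\le\hat g^+$, and*
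$$
\hat Q(\hat g^-(s))-\epsilon_n\le Q(\underline g(s)),\qquad Q(\overline g(s))\le\hat Q(\hat g^+(s))+\epsilon_n\qquad\text{for all }s.
$$
*On the same event, a compatible $P$ is not rejected.*

*(b) Suppose that $\mathcal B_n$ increases to an algebra generating the $\sigma$-field on $\mathcal W$, and that $\epsilon_n\to0$. For every $P$, almost surely, $\sup_s(\hat g^+-\overline g)^+\to0$ and $\sup_s(\underline g-\hat g^-)^+\to0$. An incompatible $P$ is almost surely rejected for all large $n$.*

The coverage in (a) is uniform in $P$, whereas the convergence in (b) is pointwise. The next section shows that uniform convergence is impossible without substantial smoothness.

## 4 Estimation for Discrete Covariates

Fix $s^\star\in(0,1)$. We study
$$
\Psi(P)=Q(\overline g(s^\star)),
$$
which for compatible $P$ is the sharp upper bound on $\mathbb P(Y_0=0,S_1\le s^\star)$. The lower bound is handled by reversing both biomarker scales.

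### 4.1 Minimax risk

Fix $k\ge2$. Let $\mathcal M(\omega)$ consist of the compatible distributions satisfying (A4) for which $P(A=1\mid W)=1/2$, all $f_w$ and $q_w$ take values in $[1/(4k),2/k]$, and all $\log f_w$ and $\log q_w$ have modulus $\omega$.

For $\beta,L>0$, define $\mathcal M_{\beta,L}$ in the same way, with the last requirement replaced by the following: the log densities have $r=\lceil\beta\rceil-1$ derivatives, and their $r$th derivatives have modulus $Lu^{\beta-r}$. Let
$$
R_n(\mathcal M)=\inf_{\hat\psi}\sup_{P\in\mathcal M}E_P|\hat\psi-\Psi(P)|.
$$

**Theorem 5 (Minimax risk).**

*(a) If $\omega$ is Osgood, then $R_n(\mathcal M(\omega))\to0$. Otherwise, $\inf_nR_n(\mathcal M(\omega))>0$.*

*(b) If $\beta<1$, then $\inf_nR_n(\mathcal M_{\beta,L})>0$. If $\beta\ge1$, there are constants $c,C>0$ such that, for all large $n$,*
$$
\frac{c\,n^{-\beta/(2\beta+1)}}{\log n}\ \le\ R_n(\mathcal M_{\beta,L})\ \le\ C\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)}.
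$$

The exponent of the minimax rate thus jumps from $0$ to $1/3$ at $\beta=1$. Below this threshold, every density entering $\Psi$ can be estimated at a polynomial rate in supremum norm, yet $\Psi$ has no uniformly consistent estimator.

The reason is that each change of binding stratum can enlarge an earlier uncertainty about the drift. For a non-Osgood modulus, infinitely many enlargements fit into a bounded interval and turn an arbitrarily small uncertainty into a fixed one. Related multiscale constructions show that Osgood's condition is sharp for transport equations (e.g., Liss et al., 2026). Ours must produce a field of the special form (4) from a valid trial.

The proof gives point identified distributions that converge in total variation to one with an identified interval of positive length. The limit arises from a counterfactual distribution satisfying the third condition of Theorem 3(b), so Osgood's condition is also sharp in that theorem.

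### 4.2 Motivation for a root-$n$ estimator

Equation (4) involves densities, and Theorem 5 gives nonparametric worst-case rates. However, on an interval where one stratum $w$ attains the minimum, (4) says only that $Q_w\circ\overline g-F_w$ is constant. If there are finitely many such intervals, $\overline g(s^\star)$ is a finite composition of distribution and quantile functions. The switching points solve a minimization problem, so estimating them should have no first-order effect. We therefore assume the following.

- **(A5)** The densities in (A4) are Lipschitz, $\overline g(s^\star)<1$, and $w\mapsto f_w(s)/q_w(\overline g(s))$ has a unique minimizer for all but finitely many $s\in[0,s^\star]$.

Uniqueness plays the same role here as uniqueness of the optimal treatment rule does in Luedtke and van der Laan (2016).

### 4.3 Presentation of estimator

A *route* $\gamma$ of length $m$ consists of strata $w_1,\dots,w_m$ and points $0=s_0\le\dots\le s_m=s^\star$. Starting from $t_0=0$, set
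$$
t_j=\inf\{t\in[0,1]:Q_{w_j}(t)-Q_{w_j}(t_{j-1})>F_{w_j}(s_j)-F_{w_j}(s_{j-1})\}, \tag{5}
$$
and let $T(\gamma)=t_m$. The estimator is computed as follows.

1. Form $\tilde F_w$ and $\tilde Q_w$ as in Section 3, replacing the treatment probabilities by the sample proportions within strata. Let $\tilde Q=\sum_w\tilde Q_w$.
2. Let $\tilde T(\gamma)$ be the result of (5) with these estimates, and let $\tilde T_m$ be its minimum over routes of length $m$.
3. Compute $\hat g^+$ using all subsets of $\mathcal W$ and $\alpha=1/n$. Let $\hat m$ be the least $m\le n$ with $\tilde T_m\le\hat g^+(s^\star)+n^{-1/3}$, or 1 if there is none.
4. Return $\hat\psi=\tilde Q(\tilde T_{\hat m})$.

Because (5) is nondecreasing in $t_{j-1}$, the minimization can be done by dynamic programming over the observed biomarker values. No density is estimated.

Under (A5), the minimizing stratum is constant, apart from finitely many points, on $M$ consecutive maximal intervals. These define a route $\gamma^\star$ of length $M$. Let $w_j,s_j,t_j$ now refer to this route, put $q=\sum_wq_w$, and define
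$$
c_M=\frac{q(t_M)}{q_{w_M}(t_M)},\qquad c_j=c_{j+1}\frac{q_{w_{j+1}}(t_j)}{q_{w_j}(t_j)}\quad(j<M).
$$
The influence function is built from the pseudo-outcomes
$$
\phi_1=\sum_{j=1}^Mc_j1\{W=w_j,\ s_{j-1}<S\le s_j\},
$$
$$
\phi_0=(1-Y)\Big[1\{S^c\le t_M\}-\sum_{j=1}^Mc_j1\{W=w_j,\ t_{j-1}<S^c\le t_j\}\Big].
$$

**Theorem 6 (Efficiency).** *Under (A4) and (A5), $\Psi$ has nonparametric efficient influence function*
$$
D(O)=\sum_{z=0}^1\left[\frac{1\{A=z\}}{P(A=z\mid W)}\{\phi_z-E(\phi_z\mid A=z,W)\}+E(\phi_z\mid A=z,W)\right]-\Psi(P),
$$
*and*
$$
\sqrt n\,\{\hat\psi-\Psi(P)\}=\frac1{\sqrt n}\sum_{i=1}^nD(O_i)+o_P(1).
$$
*Hence $\hat\psi$ is asymptotically normal and efficient.*

For Wald intervals, the variance of $D$ can be estimated by substituting the fitted route and uniformly consistent estimates of the $q_w$. The other terms in (1), with $a=0$ and $b=s^\star$, are ordinary covariate-adjusted means. The delta method therefore gives inference for the bound on the relative risk when its denominator is positive.

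## 5 Discussion

A closeout design remains informative when the biomarker scale is unstable, provided that the ordering is stable and suitable covariates are recorded. Predictors of the biomarker help, and so do covariates that only predict risk. Low-risk participants contribute few endpoints, but their responses are little affected by selection and so calibrate the closeout assay.

Further restrictions can narrow the bounds. For example, suppose that treatment does not raise the risk given $(S_1,W)$. The proofs of Theorems 1 and 2 then apply with $F_B$ replaced, in the definitions of admissibility and links, by the corresponding subdistribution function of event-free treated subjects.

Our results assume a univariate, atomless biomarker and a drift common to all covariate values. Atoms at a detection limit are not covered. Theorem 6 is limited to discrete covariates and to principal strata defined by one threshold. Theorem 5 determines the exponent of the minimax rate but leaves its logarithmic factor open.

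## Appendix: Proofs of Results from Main Text

### A.1 Identifiability

An admissible $g$ satisfies $0\le Q(g(b))-Q(g(a))\le F(b)-F(a)$ for $a<b$. Since $Q$ has a continuous inverse, admissible functions are equicontinuous, and $\mathcal G$ is compact in supremum norm.

Constants are admissible, as are concatenations of admissible functions that agree at the junction. So are the maximum and minimum of two admissible functions, because
$$
F_B-Q_B\circ(g_1\vee g_2)=(F_B-Q_B\circ g_1)\wedge(F_B-Q_B\circ g_2),
$$
and likewise with $\vee$ and $\wedge$ exchanged.

**Lemma A.1.** *A function $g$ is the drift of some $\mathbb P$ satisfying (A1)–(A3) if and only if $g\in\mathcal G$. Every such $\mathbb P$ satisfies (3).*

*Proof.* Under (A1) and (A2), $F_B(s)=\mathbb P(S_1\le s,W\in B)$ and $Q_B(t)=\mathbb P(Y_0=0,S_0^c\le t,W\in B)$. Monotonicity gives
$$
\{g(S_1)<g(s)\}\subseteq\{S_1\le s\}\subseteq\{g(S_1)\le g(s)\}.
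$$
Intersect these events with $\{Y_0=0,W\in B\}$. By (A3) and the absence of atoms, both outer events then have probability $Q_B(g(s))$. This proves (3). Hence $F_B(s)-Q_B(g(s))=\mathbb P(Y_0=1,S_1\le s,W\in B)$ is nondecreasing. Taking $s=0$ and $s=1$ in (3) gives $g(0)=0$ and $g(1)=1$.

Conversely, let $g\in\mathcal G$. Let $\mu$ and $\nu$ be the measures on $[0,1]\times\mathcal W$ with $\mu([0,s]\times B)=F_B(s)$ and $\nu([0,t]\times B)=Q_B(t)$. As $g$ is continuous and onto, we can define $g^{\leftarrow}(t)=\min\{s:g(s)=t\}$. Let $\nu_g$ be the image of $\nu$ under $(t,w)\mapsto(g^\leftarrow(t),w)$. Then $\nu_g([0,s]\times B)=Q_B(g(s))$. Admissibility gives $\nu_g\le\mu$ on all sets $(a,b]\times B$. Both measures vanish on $\{0\}\times\mathcal W$, so $\nu_g\le\mu$ by the monotone class theorem.

Draw $(W,A)$ as under $P$. Independently of $A$ given $W$, draw $(S_1,Y_1)$ from the law of $(S,Y)$ given $A=1$ and $W$, and set $Y_0=0$ with probability $(d\nu_g/d\mu)(S_1,W)$. Put $S_0^c=(1-Y_0)g(S_1)$. Then (A2) and (A3) hold. On $\{Y_0=0\}$, the pair $(S_1,W)$ has law $\nu_g$, so $(S_0^c,W)$ has law $\nu$. This gives (A1). ∎

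**Lemma A.2.** *For any $P$, the function $\Phi_{a,t}$ equals $t$ at $a$, and is the largest admissible function on $[a,1]$ whose value at $a$ is at most $t$. The function $\underline g$ is the smallest admissible function on $[0,1]$ that equals 1 at 1.*

*Proof.* Write $\Phi=\Phi_{a,t}$. Let $g$ be admissible with $g(s)\le u$, and suppose that $B$ gives a link from $(s,u)$ to $(s',u')$. Then
$$
Q_B(g(s'))\le Q_B(u)+F_B(s')-F_B(s)<Q_B(u'),\qquad\text{so}\quad g(s')<u'. \tag{A.1}
$$
By induction along a chain, $g(a)\le t$ implies $g\le\Phi$.

Taking $B=\mathcal W$ gives a link from $(s,u)$ to $(s,u')$ whenever $u<u'$. Hence $\Phi(a)=t$, and $(a,t)\rightsquigarrow(s,u)$ for every $u\in(\Phi(s),1]$. For $b\ge a$, replacing each first coordinate $s_j$ of a chain by $s_j\wedge b$ can only decrease the right-hand sides of (2). Thus $\Phi$ is nondecreasing.

Finally, suppose that $Q_B(\Phi(s'))-Q_B(\Phi(s))>F_B(s')-F_B(s)$ for some $s<s'$ and $B$. By continuity of $Q_B$, there is a link from $(s,u)$ to $(s',u')$ with $\Phi(s)<u<u'<\Phi(s')$. Then $(a,t)\rightsquigarrow(s',u')$, contradicting the definition of $\Phi(s')$. So $\Phi$ is admissible. The claim about $\underline g$ follows by reflecting both axes. ∎

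*Proof of Theorem 1.* If $g\in\mathcal G$, a chain from $(0,0)$ to $(1,1)$ would give $g(1)<1$ by (A.1), which is false. If there is no such chain, then there is none from $(0,0)$ to any $(1,t)$, since it could be extended to $(1,1)$. Hence $\overline g(1)=1$ and $\overline g\in\mathcal G$. Lemma A.1 completes the proof. ∎

*Proof of Theorem 2.* All claims but the last follow from the two lemmas. We show that $\{(g(a),g(b)):g\in\mathcal G\}$ equals
$$
\mathcal K=\{(t,t'):\ \underline g(a)\le t\le\overline g(a),\ \ t\vee\underline g(b)\le t'\le\Phi_{a,t}(b)\}.
$$
Lemma A.2 gives one inclusion. For the other, take $(t,t')\in\mathcal K$. Let $g_0=\overline g\wedge t$ on $[0,a]$ and $g_0=\Phi_{a,t}\wedge t'$ on $[a,1]$. Then $g_0\vee\underline g$ belongs to $\mathcal G$ and passes through $(a,t)$ and $(b,t')$.

The set $\mathcal K$ is compact because $\mathcal G$ is. For each $t\in[\underline g(a),\overline g(a)]$, Lemma A.2 gives $t\vee\underline g(b)\le\Phi_{a,t}(b)$. Thus $\mathcal K$ is a union of vertical segments attached to the graph of $t\mapsto t\vee\underline g(b)$, and is connected. By (3), the probability of interest is $Q(t')-Q(t)$, so its range is a compact interval. The maximum is as stated, and the minimum occurs at $t=\overline g(a)$ and $t'=t\vee\underline g(b)$. ∎

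*Proof of Theorem 3.* (a) Under (A4), $g$ is admissible if and only if it is Lipschitz and $0\le g'\le\Lambda(s,g)$ almost everywhere. Fix $a<1$ with $\overline g(a)<1$. Since $\Lambda$ is continuous, Peano's theorem gives a local forward solution of (4) from $(a,\overline g(a))$. Extend it by $\overline g$ on the left and by a constant on the right. The result is admissible, so it lies below $\overline g$. Therefore $\overline g'(a)\ge\Lambda(a,\overline g(a))$ if the derivative exists.

It follows that $\overline g$ solves (4) almost everywhere until it reaches 1, and hence everywhere on that interval by continuity of $\Lambda$. Every solution is admissible, so $\overline g$ is the largest. Reflection gives the claim for $\underline g$.

(b) We use the theorem of Osgood (1898): if $|\Lambda(s,t)-\Lambda(s,t')|\le C\omega(|t-t'|)$ with $\omega$ Osgood, then two solutions that meet coincide on their common interval. This bound holds under our assumptions.

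Condition 1 implies condition 2. Suppose that condition 2 holds at a point $s$. Let $a$ be the last zero of $\underline g$ and $b$ the first point where $\overline g=1$. Since $\Lambda>0$, we have $\overline g>0$ on $(0,1]$ and $\underline g<1$ on $[0,1)$. Thus $a<s<b$. Both functions solve (4) on $[a,b]$, so they agree there. This gives $\overline g(a)=0$ and $\underline g(b)=1$, whence $a=0$ and $b=1$. Condition 1 follows.

Differentiating (3) shows that the true drift $g$ satisfies
$$
\min_w\mathbb P(Y_0=1\mid S_1=s,W=w)=1-\frac{g'(s)}{\Lambda(s,g(s))}\quad\text{almost everywhere}.
$$
So condition 3 says that $g$ solves (4) on $[0,1]$. If it does, uniqueness gives $\underline g=g=\overline g$. Conversely, under condition 1, $g=\overline g=\underline g<1$ on $[0,1)$, and $g$ solves (4) by part (a). ∎

### A.2 Confidence bands

*Proof of Theorem 4.* (a) The summands of $\hat F_B(s)$ have the form $v_i1\{S_i\le s\}$ with $0\le v_i\le1/\delta$. Symmetrize, order the observations by $S_i$, and apply Doob's $L^2$ inequality to the signed partial sums. This gives $E\|\hat F_B-F_B\|_\infty\le4/(\delta\sqrt n)$. Changing one observation changes the supremum by at most $1/(\delta n)$. The bounded differences inequality then gives
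$$
P(\|\hat F_B-F_B\|_\infty>\epsilon_n)\le\alpha/(2|\mathcal B_n|).
$$
The same holds for $\hat Q_B$. With probability at least $1-\alpha$, all these errors are at most $\epsilon_n$, and every empirical link is then a link. The claims follow from the definitions and Theorem 1.

(b) Fix a chain. Each of its sets $B$ can be approximated by a set $B'\in\bigcup_n\mathcal B_n$ with $P(W\in B\triangle B')$ arbitrarily small. The finitely many inequalities (2) are strict, so they survive this replacement. By the strong law and $\epsilon_n\to0$, the chain is almost surely an empirical chain for all large $n$.

This proves the claim about rejection. It also gives $\limsup_n\hat g^+(s)\le\overline g(s)$ almost surely at every rational $s$. The truncation argument of Lemma A.2 shows that $\hat g^+$ is nondecreasing. Since $\overline g$ is continuous, the bound is uniform in $s$. The argument for $\hat g^-$ is symmetric. ∎

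### A.3 Minimax risk

Let $d(P_1,P_2)$ be the largest supremum distance between corresponding densities $f_w$ or $q_w$ of two distributions.

**Lemma A.3.** *If $\omega$ is Osgood, then $\Psi$ is uniformly continuous on $\mathcal M(\omega)$ with respect to $d$. If $\omega(u)=Lu$, it is Lipschitz.*

*Proof.* Let $d(P_1,P_2)\le\epsilon$ with $\epsilon>0$, and use subscripts for the two distributions. The bounds on the densities give $\Lambda_i\le8$, $|\Lambda_i(s,t)-\Lambda_i(s,t')|\le8\omega(|t-t'|)$, and $\|\Lambda_1-\Lambda_2\|_\infty\le C\epsilon$.

Put $\Delta=\overline g_1-\overline g_2$. Where $\Delta>0$ we have $\overline g_2<1$, so Theorem 3(a) gives $\Delta'\le8\omega(\Delta)+C\epsilon$ almost everywhere on that set. Integrating from the preceding zero of $\Delta$, and then exchanging the two distributions, yields
$$
\int_0^{\|\Delta\|_\infty}\frac{du}{8\omega(u)+C\epsilon}\le1 .
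$$
If $\omega$ is Osgood, the integral over any fixed interval $[0,x]$, $x>0$, diverges as $\epsilon\downarrow0$. Hence $\|\Delta\|_\infty\to0$ uniformly. If $\omega(u)=Lu$, the display gives $\|\Delta\|_\infty\le C\epsilon(e^{8L}-1)/(8L)$. Finally, $|\Psi(P_1)-\Psi(P_2)|\le k\epsilon+2\|\Delta\|_\infty$. ∎

*Proof of Theorem 5.* **Upper bounds.** Estimate each density by projection onto piecewise polynomials of a fixed degree on $J\le n/\log n$ equal cells. Bernstein's inequality for the $O(J)$ coefficients bounds the expected supremum of the stochastic error by $C(J\log n/n)^{1/2}$. The bias is $O(\omega(1/J))$ on $\mathcal M(\omega)$ with degree zero, and $O(J^{-\beta})$ on $\mathcal M_{\beta,L}$ with degree $\lceil\beta\rceil-1$.

From a countable $d$-dense subset of the model, choose $\hat P$ whose densities minimize the distance to these estimates to within $1/n$. Then $d(\hat P,P)$ is at most twice the estimation error plus $1/n$. Estimate $\Psi(P)$ by $\Psi(\hat P)$ and apply Lemma A.3. In the Osgood case, take $J\asymp n^{1/3}$. For $\beta\ge1$, take $J\asymp(n/\log n)^{1/(2\beta+1)}$, noting that the log densities in $\mathcal M_{\beta,L}$ are uniformly Lipschitz.

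In both lower bounds, we specify densities with $q_w\le f_w$ and $\sum_w\int f_w=1$, and set $Y=0$ in the treated arm. This determines an observed distribution. It is compatible because the identity belongs to $\mathcal G$.

**Lower bound for a non-Osgood modulus.** Choose $\ell_0\in(0,1-s^\star)$ so small that $\omega(\ell_0)\le\log2$ and $18\int_0^{\ell_0}du/\omega(u)<s^\star$. Define $\ell_i>0$ successively by
$$
\ell_{i-1}=\ell_i\{1+\omega(\ell_i)/9\}.
$$
The sequence decreases, and its limit is zero because $\omega$ vanishes only there. Since $\ell_{i-1}\le2\ell_i$, concavity gives $\omega\le2\omega(\ell_i)$ on $[\ell_i,\ell_{i-1}]$. Hence $\int_{\ell_i}^{\ell_{i-1}}du/\omega(u)\ge\ell_i/18$, and $\sum_{i\ge1}\ell_i<s^\star$.

Let $I_0=(s^\star,s^\star+\ell_0)$. For $i\ge1$, let $I_i$ be the open interval of length $\ell_i$ immediately to the left of $I_{i-1}$. These intervals accumulate at a point $x>0$. For $N\in\mathbb N\cup\{\infty\}$, let $V_w^N$ be the union of the $I_i$ with $i\le N$ and $i\equiv w\pmod2$. Define $P_N$ by
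$$
v_w^N(s)=\omega\big(\operatorname{dist}(s,[0,1]\setminus V_w^N)\big),\qquad f_w=\kappa_Ne^{v_w^N},\qquad q_w=\kappa_Ne^{-v_w^N},
$$
where $\kappa_N$ normalizes $\sum_wf_w$. Subadditivity of $\omega$ shows that $v_w^N$ has modulus $\omega$. Also $0\le v_w^N\le\log2$ and $1/(2k)\le\kappa_N\le1/k$. Thus $P_N\in\mathcal M(\omega)$. Since $\|v_w^N-v_w^\infty\|_\infty\le\omega(\ell_N)$, the densities converge uniformly, and $P_N\to P_\infty$ in total variation.

For finite $N$, the unit interval splits into finitely many closed intervals, on each of which $f_w=q_w$ for some $w$. If $[a,b]$ is one of them and $g\in\mathcal G$ has $g(a)\le a$, then
$$
Q_w(g(s))\le Q_w(a)+F_w(s)-F_w(a)=Q_w(s)\qquad(a\le s\le b).
$$
Induction from the left gives $g(s)\le s$ everywhere. The reflected argument gives $g(s)\ge s$. So the drift is identified under $P_N$, and $\Psi(P_N)=Q^N(s^\star)\to Q^\infty(s^\star)$, where superscripts indicate the distribution.

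Under $P_\infty$ there is another drift. Let $g$ be the identity outside $(x,s^\star+\ell_0)$, and let it equal $s^\star+\ell_0$ on $I_0$. For $i\ge1$, let $g$ map the closure of $I_i$ onto that of $I_{i-1}$, with slopes
$$
1,\qquad1+\omega(\ell_i)/3,\qquad1
$$
on the three thirds of $I_i$. The recursion for $\ell_i$ makes the lengths agree, and $g$ is nondecreasing and Lipschitz. It is admissible if, for every $w$ and almost every $s$,
$$
g'(s)\le\exp\{v_w^\infty(s)+v_w^\infty(g(s))\}.
$$
This is immediate where $g'\le1$. If $s$ lies in the middle third of $I_i$, then $s$ and $g(s)$ are at distance at least $\ell_i/3$ from the endpoints of $I_i$ and $I_{i-1}$, respectively. One of these two intervals lies in $V_w^\infty$. Therefore
$$
v_w^\infty(s)+v_w^\infty(g(s))\ge\omega(\ell_i/3)\ge\omega(\ell_i)/3\ge\log g'(s).
$$
So $g\in\mathcal G$ and $\overline g(s^\star)\ge s^\star+\ell_0$. As $\sum_wq_w\ge1/4$, we obtain $\Psi(P_\infty)\ge Q^\infty(s^\star)+\ell_0/4$.

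The two-point bound gives
$$
R_n(\mathcal M(\omega))\ge\tfrac12|\Psi(P_\infty)-\Psi(P_N)|\,\{1-\mathrm{TV}(P_N^{\otimes n},P_\infty^{\otimes n})\}.
$$
Letting $N\to\infty$ with $n$ fixed yields $R_n(\mathcal M(\omega))\ge\ell_0/8$. This completes (a), and the case $\beta<1$ of (b).

**Lower bound for $\beta\ge1$.** We reduce to estimating an $L^1$ norm and use the moment matching method of Lepski et al. (1999). For every even $K\ge2$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose first $K$ moments agree and whose first absolute moments differ by at least $c_0/K$, where $c_0>0$ is universal (Cai and Low, 2011, Lemma 1, with Bernstein's rate for polynomial approximation of $|x|$). Take $K=2\lceil\log n\rceil$.

Let $J=\lceil n^{1/(2\beta+1)}\rceil$, $h=s^\star/J$ and $\sigma=(1+s^\star)/2$. Fix a smooth nonzero $\varphi$ with compact support in $(0,1)$, $|\varphi|\le1$ and $\int\varphi=0$. For $\theta\in[-1,1]^J$, put
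$$
\zeta(t)=c_1h^\beta\sum_{j=1}^J\theta_j\,\varphi(t/h-j+1).
$$
Set $f_w=1/k$ for all $w$, $q_1=\sigma(1+\zeta)/k$, $q_2=\sigma(1-\zeta)/k$, and $q_w=\sigma/k$ for $w>2$. For a small constant $c_1\le1$, these distributions belong to $\mathcal M_{\beta,L}$.

Here $\Lambda(s,t)=1/\{\sigma(1+|\zeta(t)|)\}$, so $s^\star\le\overline g(s^\star)\le s^\star/\sigma<1$. Integrating (4) gives
$$
\Psi=\sigma\overline g(s^\star)=s^\star-\sigma\int|\zeta|=s^\star-c_2h^\beta J^{-1}\sum_j|\theta_j|
$$
for a constant $c_2>0$. Draw the $\theta_j$ independently from $\pi_0$, or independently from $\pi_1$. The two means of $\Psi$ differ by at least $c_0c_2h^\beta/K$, while its standard deviations are $O(h^\beta J^{-1/2})=o(h^\beta/K)$.

For each untreated survivor with $W\in\{1,2\}$, code the stratum as a sign $\xi_i$. Condition on all the data except these signs. The law of the conditioning variables does not depend on $\theta$, because $q_1+q_2$ is fixed and $\int\zeta=0$. Under either prior, the signs in different cells $((j-1)h,jh)$ are conditionally independent.

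In a cell containing $N$ signs, their density given $\theta_j$, relative to uniform signs, is $\prod_{i=1}^N(1+\theta_j\xi_ib_i)$ with known $|b_i|\le h^\beta$. Expand the product and integrate over $\theta_j$. Terms of degree at most $K$ agree under the two priors, and distinct products of signs are orthonormal. The squared $L^2$ distance between the two mixture densities is therefore at most
$$
4\sum_{l>K}\binom Nl h^{2\beta l}.
$$
We have $E\binom Nl\le(nh)^l/l!$ and $nh^{2\beta+1}\le1$. By Jensen's inequality and summation over cells, the total variation distance between the two mixture laws of the sample is at most $J(\sum_{l>K}1/l!)^{1/2}$, which tends to zero.

If an estimator had maximal risk $o(h^\beta/K)$ along a subsequence, thresholding it between the two prior means would distinguish these mixtures with vanishing error. This is impossible. Hence $R_n(\mathcal M_{\beta,L})\ge ch^\beta/K$ for all large $n$. ∎

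### A.4 Efficient estimation

*Proof of Theorem 6.* **The optimal route.** Stopping a route $\gamma$ at $s\le s^\star$ defines a continuous path $g_\gamma(s)$ with $g_\gamma(s^\star)=T(\gamma)$. On a piece that uses stratum $w$, the function $Q_w\circ g_\gamma-F_w$ is constant until the path reaches 1. Admissibility of $\overline g$ then shows that $Q_w\circ g_\gamma-Q_w\circ\overline g$ is nondecreasing there. Since $\overline g(s^\star)<1$, it follows that $g_\gamma\ge\overline g$, and that strict inequality at any point persists up to $s^\star$.

Thus $T(\gamma)\ge\overline g(s^\star)$, with equality if and only if $g_\gamma=\overline g$ on $[0,s^\star]$. By (4), equality means that the route uses a minimizing stratum almost everywhere. Under (A5), no route of length less than $M$ does so, and $\gamma^\star$ is the only route of length $M$ that does.

**Selection of the route.** By Donsker's theorem and the delta method, the processes $\sqrt n(\tilde F_w-F_w)$ and $\sqrt n(\tilde Q_w-Q_w)$ converge jointly to Gaussian processes with continuous paths. The estimates have jumps of size $O_P(1/n)$. Each $Q_w$ and its inverse are Lipschitz, so induction in (5) gives, for fixed $m$,
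$$
\sup_{\gamma\text{ of length }m}\ \max_j|\tilde t_j(\gamma)-t_j(\gamma)|=O_P(n^{-1/2}). \tag{A.2}
$$
Routes of length $m$ form a compact set on which $T$ is continuous. Hence $\tilde T_m$ converges in probability to a value exceeding $\overline g(s^\star)$ if $m<M$, while $\tilde T_M=\overline g(s^\star)+O_P(n^{-1/2})$.

By Theorem 4, $\hat g^+(s^\star)$ is consistent for $\overline g(s^\star)$, and is at least $\overline g(s^\star)$ with probability tending to one. Therefore $P(\hat m=M)\to1$. Compactness, uniqueness and (A.2) also show that a minimizing route $\hat\gamma$ of length $M$ converges in probability to $\gamma^\star$.

**Linearization.** Let $\gamma_n$ be any random routes of length $M$ that converge in probability to $\gamma^\star$, and put $e_j=\tilde t_j(\gamma_n)-t_j(\gamma_n)$. With probability tending to one, neither recursion reaches 1. The two increments in (5) are then equal in the population recursion, and differ by $O_P(1/n)$ in the empirical one. Subtract these relations and use (A.2), asymptotic equicontinuity and continuity of the $q_w$. With $w_j,s_j,t_j$ referring to $\gamma^\star$, this gives
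$$
q_{w_j}(t_j)e_j-q_{w_j}(t_{j-1})e_{j-1}=Z_j+o_P(n^{-1/2}),\qquad Z_j=(\tilde F_{w_j}-F_{w_j})\Big|_{s_{j-1}}^{s_j}-(\tilde Q_{w_j}-Q_{w_j})\Big|_{t_{j-1}}^{t_j}.
$$
Multiply by $c_j$ and sum. Since $e_0=0$, the left-hand side telescopes, and
$$
q(t_M)\{\tilde T(\gamma_n)-T(\gamma_n)\}=\sum_jc_jZ_j+o_P(n^{-1/2}). \tag{A.3}
$$
The minimizing properties of $\hat\gamma$ and $\gamma^\star$ imply
$$
\tilde T(\hat\gamma)-T(\hat\gamma)\le\tilde T_M-\overline g(s^\star)\le\tilde T(\gamma^\star)-T(\gamma^\star).
$$
Apply (A.3) to both ends, and expand $\tilde Q(\tilde T_M)$ around $t_M=\overline g(s^\star)$. We obtain
$$
\hat\psi-\Psi(P)=(\tilde Q-Q)(t_M)+\sum_jc_jZ_j+o_P(n^{-1/2}).
$$
The leading term is the error of the post-stratified estimator of $\sum_zE\{E(\phi_z\mid A=z,W)\}$, with $\phi_0$ and $\phi_1$ held fixed. By (5), this quantity equals $\Psi(P)$. The delta method shows that the post-stratified estimator has influence function $D$.

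**Pathwise derivative.** Let $dP_\epsilon=(1+\epsilon h)\,dP$. Here $h$ is bounded with mean zero, and its conditional expectations given $(A=1,W,S)$ and given $(A=0,Y=0,W,S^c)$ are Lipschitz in the biomarker. Such scores form a dense linear subspace of $L_0^2(P)$. For small $|\epsilon|$, the densities under $P_\epsilon$ are uniformly Lipschitz and within $O(|\epsilon|)$ of those under $P$.

Let $g_\epsilon$ be the path of the fixed route $\gamma^\star$ under $P_\epsilon$. On $[0,s^\star]$, we have $g_\epsilon-\overline g=O(|\epsilon|)$ uniformly, and $\overline g_\epsilon\le g_\epsilon<1$. The defect
$$
g_\epsilon'(s)-\Lambda_\epsilon(s,g_\epsilon(s))
$$
is uniformly $O(|\epsilon|)$. At each $s$ where the minimizer in (A5) is unique, it is zero for all sufficiently small $|\epsilon|$. By dominated convergence, its $L^1$ norm is $o(|\epsilon|)$. Since $\overline g_\epsilon$ solves (4) under $P_\epsilon$, Gronwall's inequality gives $g_\epsilon(s^\star)-\overline g_\epsilon(s^\star)=o(|\epsilon|)$.

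The derivative of $\Psi(P_\epsilon)$ at zero can therefore be computed with the route held fixed. Differentiating (5) and telescoping as above shows that it equals the derivative of $\sum_zE_\epsilon\{E_\epsilon(\phi_z\mid A=z,W)\}$, which is $E(Dh)$. As the scores are dense, $D$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). Finally, $D$ is orthogonal to all scores for the treatment mechanism, so knowing that mechanism does not change the efficiency bound. ∎
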